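# Sharp Coderivative Bounds for Lipschitzian Stability of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact Lipschitzian bound of a mapping from $\mathbb R^n$ into a Hilbert space equals the norm of its mixed coderivative if the mapping is coderivatively normal. We determine what remains of this formula without normality for the unilateral obstacle problem for the Laplacian in $d$ space variables, with solutions measured in the energy norm. If the obstacle is fixed and the load is a strictly differentiable function of $n$ parameters, the exact bound is at most $2^{1/4}$ times the coderivative norm, and the two coincide when $n=1$ or $d=1$. For $n,d\ge2$ the constant $2^{1/4}$ is best possible on every bounded domain, even for the zero obstacle and affine loads with smooth coefficients. If $d\ge 2$ and the obstacle depends smoothly on two parameters, no finite constant works. The same constants govern the gap in the radius theorem for the inverse of the solution map.

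**Key words:** Coderivative normality, Homogenization, Lipschitzian stability, Obstacle problem, Radius of metric regularity

## 1. Introduction

This paper studies how accurately coderivatives measure the Lipschitzian stability of variational inequalities in infinite dimensions. For a locally Lipschitzian mapping $S$ from $\mathbb R^n$ into a Hilbert space, Theorem 3.3 of Mordukhovich [13] gives

$$\|D^*_MS(\bar x)\|\le \operatorname{lip}S(\bar x)\le\|D^*_NS(\bar x)\|. \tag{1.1}$$

The mapping is *coderivatively normal* at $\bar x$ if the mixed and normal coderivatives in (1.1) have the same norm. This hypothesis turns (1.1) into an exact formula. It is also the hypothesis under which [13, Theorem 3.4] extends the radius theorem of Dontchev, Lewis and Rockafellar [5] to infinite dimensions.

For arbitrary mappings nothing survives without it, since an example in [14] has $\|D^*_MS(\bar x)\|=0$ and $\|D^*_NS(\bar x)\|=\infty$. Solution maps of variational systems have more structure. We consider the standard infinite-dimensional model, the *obstacle problem*

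$$0\in-\Delta u-f(x)+N(u;\Omega(x)),\qquad \Omega(x):=\{v\in H^1_0(\mathcal O)\mid v\ge\psi(x)\}, \tag{1.2}$$

where $\mathcal O\subset\mathbb R^d$ is nonempty, bounded and open, $x\in\mathbb R^n$, and $f(x)\in H^{-1}(\mathcal O)$ is the *load*. Let $S(x)$ be its solution. If $\psi$ does not depend on $x$ and $f$ is strictly differentiable at $\bar x$, we prove that

$$\operatorname{lip}S(\bar x)\le 2^{1/4}\,\|D^*_MS(\bar x)\| \tag{1.3}$$

in the energy norm. Our main result is the matching lower bound: for $n,d\ge2$ the factor $2^{1/4}$ cannot be decreased, even for $\psi=0$ and $f(x)=f_0+x_1f_1+x_2f_2$ with $f_i\in C_c^\infty(\mathcal O)$. In these examples the right-hand side of (1.1) is infinite. We also show that (1.3) fails with every finite factor when $n,d\ge2$ and the obstacle may depend smoothly on $x$. Thus the parameter-dependent constraint sets emphasized in [13] behave differently from fixed ones.

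Several earlier results are close to ours. Ioffe [9] showed that the radius theorem for linear perturbations fails in Hilbert spaces. It holds under perfect regularity [10], and for Lipschitzian perturbations in Asplund spaces [6]. Limiting coderivatives for the obstacle problem were studied by Outrata, Jarušek and Stará [15]. Harder and Wachsmuth [8] used the homogenization theorem of Cioranescu and Murat [4] to produce large limiting normal cones for $d\ge2$. Rauls and Wachsmuth [16] described weak limits of derivatives of the solution operator by capacitary measures. We take the use of perforations from these works, and obstacles made of thin pins already appear in [4]. From Christof and Wachsmuth [2, 3] we take the combination of pointwise convexity with an energy identity.

We know of no earlier quantitative comparison such as (1.3). Its sharpness requires more than producing weakly convergent derivatives, because *all* weak limits at the reference point must be kept small at once.

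Section 2 collects the preliminaries. Section 3 proves (1.3) and treats the cases of exactness. Section 4 contains the extremal examples. Section 5 deals with moving obstacles and with the radius of metric regularity.

We write $V:=H^1_0(\mathcal O)$, $(u,v):=\int\nabla u\cdot\nabla v$ and $\|u\|^2:=(u,u)$. The $L^2$ norm is $|\cdot|_2$, the space $\mathbb R^n$ is Euclidean, and $\rightharpoonup$ denotes weak convergence. Inequalities between functions hold almost everywhere, and $v^\pm:=\max\{\pm v,0\}$.

## 2. Basic Definitions and Preliminaries

Let $S\colon\mathbb R^n\to V$ be Lipschitz continuous around $\bar x$. Denote by $\widehat D^*S(x)(y)$ the Fréchet subdifferential of the function $(y,S(\cdot))$ at $x$. Then $x^*\in D^*_NS(\bar x)(y)$ means that there are $x_m\to\bar x$, $y_m\rightharpoonup y$ and $x_m^*\to x^*$ with $x_m^*\in\widehat D^*S(x_m)(y_m)$. Requiring $\|y_m-y\|\to0$ defines $D^*_MS(\bar x)$. If the two coderivatives coincide, $S$ is *strongly coderivatively normal* at $\bar x$. The norm of either one is the supremum of $|x^*|$ over its values at $\|y\|\le1$.

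A *quotient sequence* is a sequence $(S(x_m')-S(x_m))/|x_m'-x_m|$ with $x_m\ne x_m'$ both tending to $\bar x$. Throughout the paper

$$L:=\operatorname{lip}S(\bar x),\qquad M:=\|D^*_MS(\bar x)\|,$$

so that $L$ is the largest limit of the norms of a quotient sequence. Recall that $S$ is Fréchet differentiable almost everywhere near $\bar x$; see [1, Chapter 6].

**LEMMA 2.1.** *Let $\Theta$ be a set of differentiability points of $S$ that has full measure near $\bar x$.*

(i) *$M$ is the supremum of $\|w\|$ over all weak limits $w$ of quotient sequences. It is also the supremum over all weak limits of $\nabla S(x_m)e$ with $\Theta\ni x_m\to\bar x$ and $|e|=1$.*

(ii) *If every quotient sequence has a norm convergent subsequence, then $S$ is strongly coderivatively normal at $\bar x$ and $L=M$.*

(iii) *If $L>M$, then $\|D^*_NS(\bar x)\|=\infty$.*

*Proof.* We have $D^*_MS(\bar x)(y)=\partial(y,S)(\bar x)$ by [13, (2.8)]. The exact bound of a scalar Lipschitzian function is the largest norm of its limiting subgradients. It is also the upper limit of the norms of its gradients along $\Theta$; see [17, Theorems 9.13 and 9.61]. Taking the supremum over $\|y\|\le1$ gives (i).

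In (ii) the mapping is $w^*$-strictly Lipschitzian, so [13, Proposition 3.2(c)] and (1.1) apply.

For (iii), choose $\Theta\ni x_m\to\bar x$ and $|e|=1$ such that $w_m:=\nabla S(x_m)e\rightharpoonup w$ and $\|w_m\|\to L$. Put $y_m:=w_m-w\rightharpoonup0$. The vectors $x_m^*:=\nabla S(x_m)^*y_m$ are bounded, and $x_m^*\cdot e\to L^2-\|w\|^2>0$. Hence the cone $D^*_NS(\bar x)(0)$ is nontrivial. □

We use three classical facts about the obstacle problem with load $f$ and a measurable obstacle $\psi$ for which $\Omega\ne\emptyset$. Its solution is $u=Pg$, where $g:=(-\Delta)^{-1}f$ and $P$ is the metric projection onto $\Omega$.

**(P1)** Call $v\in H^1(\mathcal O)$ a *supersolution* if $v\ge\psi$, $v^-\in V$ and $-\Delta v\ge f$. The solution is the smallest supersolution [11, Section II.6]. Consequently it is nondecreasing and pointwise convex as a function of $(f,\psi)$.

**(P2)** One has $\|Pg-Pg'\|^2\le(g-g',Pg-Pg')$.

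**(P3)** Let $\mathcal T$ be the tangent cone to $\Omega$ at $u$, and let $K:=\{v\in\mathcal T\mid(u-g,v)=0\}$. The directional derivative $p=P'(g;h)$ exists in norm and is the projection of $h$ onto $K$; see Mignot [12] and Haraux [7]. In particular,

$$\|p\|^2=(h,p),\qquad (h,v)\le(p,v)\quad\text{for all }v\in K. \tag{2.1}$$

The critical cone has the order property

$$\big[v\in K,\ \ y\in V,\ \ -v^-\le y\le v^+\big]\Longrightarrow y\in K. \tag{2.2}$$

Indeed, the convex cone $\mathcal T$ contains all nonnegative functions in $V$ and is stable under $v\mapsto-v^-$, so $y\in\mathcal T$. The functional $(u-g,\cdot)$ is nonnegative on $\mathcal T$ and vanishes at $v=v^++(-v^-)$. It therefore vanishes at $v^+$ and at $-v^-$. Being a positive functional, it also vanishes at $y$.

## 3. Coderivative Estimates without Normality

In this section the obstacle in (1.2) is a fixed measurable function with $\Omega\neq\emptyset$, and $f\colon\mathbb R^n\to H^{-1}(\mathcal O)$ is strictly differentiable at $\bar x$. Put $g(x):=(-\Delta)^{-1}f(x)$ and $\bar g:=g(\bar x)$, so that $S=P\circ g$.

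**THEOREM 3.1.** *For a fixed obstacle and a load that is strictly differentiable at $\bar x$, one has*

$$\|D^*_MS(\bar x)\|\le\operatorname{lip}S(\bar x)\le2^{1/4}\|D^*_MS(\bar x)\|.$$

*Proof.* Only the second inequality needs proof. Consider a quotient sequence, and put $r_m:=|x_m'-x_m|$ and $g_m:=g(x_m)$. Passing to a subsequence, assume that $(x_m'-x_m)/r_m\to e$, and let $h:=\nabla g(\bar x)e$. By strict differentiability the quotients differ by $o(1)$ in norm from

$$w_m:=\frac{P(g_m+r_mh)-Pg_m}{r_m}.$$

We may assume that $w_m\rightharpoonup w$. Then (P2) gives

$$\limsup\|w_m\|^2\le(h,w). \tag{3.1}$$

By pointwise convexity, for $s\ge r_m$ we have

$$\frac{Pg_m-P(g_m-sh)}{s}\le w_m\le\frac{P(g_m+sh)-Pg_m}{s}, \tag{3.2}$$

and the left inequality holds for all $s>0$. Let $m\to\infty$ and then $s\downarrow0$. This yields

$$-q\le w\le p,\qquad\text{where } p:=P'(\bar g;h),\quad q:=P'(\bar g;-h). \tag{3.3}$$

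Thus $0\le w^+\le p^+$ and $0\le w^-\le q^+$. By (2.2), both $w^+$ and $w^-$ belong to the critical cone at $\bar g$.

The vectors $p$, $q$ and $w$ are weak limits of quotient sequences, so their norms are at most $M$. Using (2.1) and the orthogonality of $w^+$ and $w^-$, we get

$$(h,w)=(h,w^+)+(-h,w^-)\le\|p\|\|w^+\|+\|q\|\|w^-\|\le\sqrt2\,M\|w\|\le\sqrt2\,M^2.$$

Choosing the sequence with $\|w_m\|\to L$, we conclude from (3.1) that $L^2\le\sqrt2M^2$. □

The next result lists cases in which there is no gap. Case (b) adapts the argument of [3, Theorem 4.4]. The special role of one space variable is known from [8, 15].

**PROPOSITION 3.2.** *In the setting of Theorem 3.1, $S$ is strongly coderivatively normal at $\bar x$, and $L=M$, in each of the following cases:* (a) *$S$ is differentiable at $\bar x$;* (b) *$n=1$;* (c) *$d=1$.*

*Proof.* We verify the hypothesis of Lemma 2.1(ii), keeping the above notation. If $w=p$, then (3.1) and (2.1) give $\limsup\|w_m\|\le\|p\|$, so $w_m\to p$ in norm. In case (a) this follows from (3.3), because $-q=p$.

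(b) Let $\bar x=0$, and suppose first that $0\le x_m<x_m'$. Terms with $x_m=0$ converge to $p$. For the other terms use (3.2) with $s=x_m$ on the left and $s=x_m'$ on the right. Since $g_m=\bar g+x_mh+o(x_m)$, both bounds tend to $p$ in norm. Hence $w=p$. Pairs of nonpositive points are treated symmetrically. A quotient across $0$ is a convex combination of two one-sided quotients.

(c) Let $h\in C_c^\infty(\mathcal O)$ and $g\in V$. Let $w$ be the derivative of $s\mapsto P(g+sh)$ at a point where it exists. Then $\pm w$ lie in the critical cone at that point. By (2.2), so does every test function supported in the open set $\{w\ne0\}$. Hence $w''=h''$ on this set by (2.1).

On each component $I$ of $\{w\neq0\}$, Rolle's theorem gives $|w'|\le\int_I|h''|$. Moreover $w'=0$ almost everywhere on $\{w=0\}$. So $w'$, extended by zero, has total variation at most $3\int|h''|$.

This bound defines a compact convex subset of $V$. It contains all quotients $(P(g+rh)-Pg)/r$, since they are averages of such derivatives. Replacing $h$ by $\tilde h$ changes these quotients by at most $\|h-\tilde h\|$. They therefore form a totally bounded set for every $h\in V$. □

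## 4. Sharpness for Fixed Obstacles

From now on $d\ge2$. Let $B$ be the open unit ball of $\mathbb R^d$. Let $\varphi>0$ be its first Dirichlet eigenfunction, with $-\Delta\varphi=\lambda\varphi$ and $\|\varphi\|=1$. For small $\delta>0$, let $B_\delta$ be the ball $\{\varphi>\delta\}$. We begin with two tools that are used again in Section 5.

*Cells.* Fix $b\in C_c^\infty(B)$ such that $b\le0$, $b=0$ on $B_\delta$, and $b=-1$ on $B_{\delta/3}\setminus B_{\delta/2}$. Consider an obstacle problem on $B$ with smooth obstacle $\psi\le c\varphi$ vanishing outside $B_\delta$, and smooth load $b+\gamma$, where $\gamma\le c\lambda\varphi$ vanishes outside $B_{\delta/2}$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $B_{\delta/2}$ and to $0$ outside $B_{\delta/3}$. If $c>0$ is small enough, depending on $\delta$, then $c\zeta\varphi$ is a supersolution. The solution then vanishes outside $B_{\delta/3}$. We call such a problem a *cell*.

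Place finitely many cells in disjoint translates of $B$. The sum of their solutions solves the problem with the summed data on every bounded open set containing these balls, because the conditions

$$u\ge\psi,\qquad-\Delta u\ge f,\qquad\langle-\Delta u-f,u-\psi\rangle=0$$

can be checked ball by ball. A dilation multiplies all energy norms by the same factor. Hence an example built from cells can be moved into any $\mathcal O$ without changing $L/M$.

*Perforations.* For a locally finite union $T$ of disjoint closed balls, let $\Pi_T$ be the orthogonal projection of $H_0^1(B)$ onto $H_0^1(B\setminus T)$. We use the following theorem of Cioranescu and Murat [4].

**(CM)** *For every $\mu>0$ there are periodic arrays $\Sigma_j$ of disjoint closed balls, with radii tending to zero and $|\Sigma_j\cap B|\to0$, that have the following property. For every $z\in H_0^1(B)$ with $\Delta z\in L^2(B)$, the sequence $\Pi_{\Sigma_j}z$ converges weakly to the solution $z_\mu\in H_0^1(B)$ of $-\Delta z_\mu+\mu z_\mu=-\Delta z$.*

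In particular, $\Pi_{\Sigma_j}\varphi\rightharpoonup\theta\varphi$ with $\theta=\lambda/(\lambda+\mu)$. By the maximum principle, every function $\sigma=\Pi_T\varphi$ satisfies

$$0\le\sigma\le\varphi,\qquad-\Delta\sigma\le\lambda\varphi\quad\text{in }B. \tag{4.1}$$

It follows that, for $0\le\theta\le1$,

$$\sigma\le\theta\varphi+C\,|\sigma-\theta\varphi|_2^{2/(d+2)}. \tag{4.2}$$

Indeed, $\sigma\le Cr$ within distance $r$ of $\partial B$. Elsewhere the mean value inequality on balls of radius $r$ gives $\sigma\le\theta\varphi+Cr+Cr^{-d/2}|\sigma-\theta\varphi|_2$. Optimizing in $r$ gives (4.2).

For the rest of this section set

$$\theta:=2^{-1/2},\qquad\kappa:=\frac{1-\theta}{\theta}=\sqrt2-1<\frac12,\qquad\mu:=\kappa\lambda.$$

Fix $\rho\in C_c^\infty(B_{\delta/2})$ with $0\le\rho\le\lambda\varphi$ and $\rho=\lambda\varphi$ on $B_\delta$. Constants $C$ depend only on $d$. The symbol $\varepsilon$ stands for positive quantities, possibly different at each occurrence, that depend only on $\delta$ and $d$ and tend to zero with $\delta$.

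The first step is to construct mutually disjoint perforations that have almost the same homogenized effect.

**LEMMA 4.1.** *There are finite unions $T_k$ of disjoint closed balls, cutoffs $\eta_k\in C_c^\infty(B_\delta)$ with $0\le\eta_k\le1$, and functions $\beta_k\in H^1(B)$, $k\ge1$, such that:*

(i) *$\eta_k=1$ on $T_k$, and the supports of the $\eta_k$ are disjoint and have total measure at most $\delta^2$;*

(ii) *the functions $\varphi_k:=\Pi_{T_k}\varphi$ satisfy $|\varphi_k-\theta\varphi|_2\le\varepsilon$, and every weak cluster point $\tilde\varphi$ of $(\varphi_k)$ satisfies $\|\tilde\varphi-\theta\varphi\|\le\varepsilon$;*

(iii) *$\beta_k\ge\eta_k\varphi$, $-\Delta\beta_k\ge-\kappa\rho$, and $|\beta_k|_2\le\varepsilon$.*

*Proof.* Proceed by induction on $k$. The compact set

$$E:=(\overline B\setminus B_\delta)\cup\bigcup_{i<k}\operatorname{supp}\eta_i$$

satisfies $\int_E\varphi^2\le C\delta^2$. Choose a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ near $E$, and $\int_B\chi\varphi^2\le C\delta^2$. Let $T_k$ consist of those balls of $\Sigma_j$ that lie in $B\setminus E$, with $j$ to be chosen. Put $\sigma_j:=\Pi_{\Sigma_j}\varphi$.

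For large $j$ we have $\chi=1$ near every discarded ball that meets $B$. Hence $(1-\chi)\varphi_k\in H_0^1(B\setminus\Sigma_j)$. The two projections are nested, and $\varphi-\sigma_j$ is superharmonic by (4.1). Therefore

$$\|\varphi_k-\sigma_j\|^2=(\varphi-\sigma_j,\varphi_k)=(\varphi-\sigma_j,\chi\varphi_k)\le(\varphi-\sigma_j,\chi\varphi).$$

As $j\to\infty$, the right-hand side tends to $(1-\theta)\lambda\int\chi\varphi^2\le C\delta^2$. Choose $j\ge k$ so large that

$$\|\varphi_k-\sigma_j\|\le C\delta,\qquad|\sigma_j-\theta\varphi|_2\le\delta,\qquad|T_k|<2^{-k}\delta^2.$$

This gives (ii).

By (4.2) we have $\varphi_k\le\theta\varphi+\varepsilon_0$, where $\varepsilon_0:=C\delta^{2/(d+2)}+\lambda\delta$. Define

$$\beta_k(\xi):=\theta^{-1}\big(\theta\varphi(\xi)-\varphi_k(\xi)+\varepsilon_0(2-|\xi|^2)\big).$$

Then $\beta_k\ge0$ and $|\beta_k|_2\le\varepsilon$. Since $\lambda\varphi-\rho\le\lambda\delta$, we obtain from (4.1) that

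$$-\theta\Delta\beta_k\ge-(1-\theta)\lambda\varphi+2d\varepsilon_0\ge-(1-\theta)\rho.$$

Finally, $\varphi_k$ is continuous, and $\beta_k\ge\varphi$ on the neighborhood $\{\varphi_k<\varepsilon_0\}\setminus E$ of $T_k$. Choose $\eta_k$ supported in this neighborhood, with support of measure less than $2^{-k}\delta^2$. □

We now raise pins over the sets $T_k$ at different times and speeds. Let $t_k:=2^{-k}$ for $k\ge0$. Choose $s_k>0$ with $s_{k+1}\le\delta s_k/2$ and $s_k\|\eta_k\varphi\|_{C^k}\le2^{-k}\delta$ for $k\ge1$. Put

$$a_k(t):=s_k(t-t_k),\qquad a(t):=\sup_{k\ge1}a_k(t),\qquad\psi(t):=\sum_{k\ge1}a_k(t)\eta_k\varphi.$$

Then $\psi(t)=\psi_0+t\psi_1$ with $\psi_0,\psi_1\in C_c^\infty(B)$ and $\|\psi_1\|\le\varepsilon$. Also $\psi(t)\le a(t)\varphi$, the function $a$ is continuous, and $a(t)=0$ for $t\le0$.

If $t_k<t\le t_{k-1}$, then $a_j(t)\le0$ for $j<k$. For $j\ge k+2$ we have $a_j(t)\le\delta s_{k+1}t/2\le\delta a_{k+1}(t)$. Hence $a(t)=\max\{a_k(t),a_{k+1}(t)\}>0$ and

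$$\psi(t)\le a(t)(\beta_k+\beta_{k+1}+\delta\varphi)\qquad\text{for }t_k<t\le t_{k-1}. \tag{4.3}$$

At the right endpoint we also have $a_{k+1}\le\delta a_k$. Thus $a(t)=a_k(t)$ there, and

$$\psi(t)\le a(t)(\beta_k+\delta\varphi)\qquad\text{for }t=t_{k-1}. \tag{4.4}$$

Let $u(t,\tau)$ be the solution on $B$ with obstacle $\psi(t)$ and load $b+\tau\rho$, where $t\le1$. Let $w(t,\tau)$ denote either of its one-sided derivatives with respect to $\tau$.

**LEMMA 4.2.** *One always has $\|w(t,\tau)\|\le1$. Moreover:*

(i) *every weak limit $\bar w$ of $w(t,\tau)$ along a sequence with $t\downarrow0$ and $\tau<a(t)$ satisfies $\|\bar w\|^2\le\theta^2+\varepsilon$;*

(ii) *if $\tau<-a(t)$, then $\|w(t,\tau)\|^2\le\varepsilon$;*

(iii) *$\|w(t_{k-1},0)\|^2\ge\theta-\varepsilon$ for every $k\ge1$.*

*Proof.* Write $a=a(t)$ and $w=w(t,\tau)$. The function $\Phi(\tau):=\int\rho\,u(t,\tau)$ is convex and $w\ge0$, by (P1). By (2.1),

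$$\|w\|^2=\int\rho w=\Phi'_\pm(\tau)\le(\varphi,w). \tag{4.5}$$

In particular $\|w\|\le1$.

(i) Choose $k$ with $a_k(t)=a$. Then $k\to\infty$ as $t\downarrow0$. For every $\tau\le a$ the function $a\varphi$ is a supersolution, so $u(t,\tau)=a\varphi$ on $T_k$. For $\tau<a$ this gives $w\in H^1_0(B\setminus T_k)$, and hence $(\varphi_k,w)=(\varphi,w)$. Together with (4.5), we get

$$\|\varphi_k-w\|^2\le(\varphi,\varphi_k)-(\varphi,w).$$

Pass to weak limits and put $c:=(\varphi,\bar w)$. Lemma 4.1(ii) gives $\|\theta\varphi-\bar w\|^2\le\theta-c+\varepsilon$. Thus $c\le\theta+\varepsilon$. Since $2\theta>1$,

$$\|\bar w\|^2\le\theta-\theta^2+(2\theta-1)c+\varepsilon\le\theta^2+\varepsilon.$$

(ii) Let $\tau\le0$ and $u=u(t,\tau)$. The function $u^-$ vanishes outside the supports of the $\eta_k$. These lie in $\{b=0\}$ and have total measure at most $\delta^2$. Testing $-\Delta u\ge b+\tau\rho$ with $u^-$ gives

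$$\|u^-\|^2\le|\tau|\int\rho u^-\le C\delta|\tau|\,\|u^-\|.$$

Hence $\Phi(\tau)\ge-\varepsilon|\tau|$ for all $\tau\le0$.

If $t\le0$, then $\Phi(0)\le0$, because $0$ is a supersolution for $\tau=0$. Convexity and (4.5) give the claim.

If $t>0$, the right-hand side of (4.3) is a supersolution for $\tau=-2\kappa a$. Hence $\Phi(-2\kappa a)\le\varepsilon a$. For $\tau<-a$ we conclude that

$$\|w\|^2\le\frac{\Phi(-2\kappa a)-\Phi(-a)}{(1-2\kappa)a}\le\varepsilon.$$

(iii) Let $t=t_{k-1}$. The right-hand side of (4.4) is a supersolution for $\tau=-\kappa a$, so $\Phi(-\kappa a)\le\varepsilon a$. The function

$$y:=\big(a(\varphi-\varphi_k-\delta)-u(t,0)\big)^+$$

vanishes on $T_k$ and outside $B_\delta$. Therefore

$$\|y\|^2=a(\varphi-\varphi_k,y)-(u(t,0),y)\le-\int by=0.$$

Thus $u(t,0)\ge a(\varphi-\varphi_k-\delta)$. By Lemma 4.1(ii) and $\int\rho\varphi\ge1-\varepsilon$, this gives $\Phi(0)\ge(1-\theta-\varepsilon)a$. Consequently

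$$\|w(t,0)\|^2\ge\frac{\Phi(0)-\Phi(-\kappa a)}{\kappa a}\ge\theta-\varepsilon.\qquad\square$$

We combine two cells loaded in opposite directions. Outside the thin region $|\tau|\le a(t)$ only one of them responds appreciably. Inside it each can respond with energy about $\theta$, while the weak limits have energy at most about $\theta^2=1/2$.

**THEOREM 4.3.** *Let $d\ge2$, let $\mathcal O\subset\mathbb R^d$ be nonempty, bounded and open, and let $1\le c<2^{1/4}$. There are $f_0,f_1,f_2\in C_c^\infty(\mathcal O)$ such that the solution map of* (1.2) *with $\psi=0$ and $f(x)=f_0+x_1f_1+x_2f_2$ satisfies*

$$\operatorname{lip}S(0)>c\,\|D^*_MS(0)\|>0,\qquad\|D^*_NS(0)\|=\infty.$$

*Proof.* Write $x=(t,\tau)$. On two disjoint translates of $B$ take the zero obstacle and the loads $b+\Delta\psi(t)\pm\tau\rho$. These loads are affine in $x$ and have smooth compactly supported coefficients. Near $x=0$ the problems defining $u(t,\pm\tau)$ are cells. Subtracting $\psi(t)$ from their solutions shows that the solution map is the orthogonal sum

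$$S(t,\tau)=\big(u(t,\tau)-\psi(t)\big)\oplus\big(u(t,-\tau)-\psi(t)\big).$$

Lemma 4.2(iii) gives $L^2\ge2\theta-\varepsilon=\sqrt2-\varepsilon$.

To estimate $M$, apply Lemma 2.1(i) to the set $\Theta$ of differentiability points with $|\tau|\ne a(t)$. Since $P$ is nonexpansive, $\|\partial_tS\|\le\sqrt2\|\psi_1\|\le\varepsilon$. If $|\tau|>a(t)$, then Lemma 4.2(ii) applies to one of the cells, so $\|\partial_\tau S\|^2\le1+\varepsilon$. Along sequences with $|\tau|<a(t)$, Lemma 4.2(i) applies to both cells. Weak limits of $\partial_\tau S$ then have squared norm at most $2\theta^2+\varepsilon=1+\varepsilon$.

Hence $M\le1+\varepsilon$, and $L>cM$ for small $\delta$. Theorem 3.1 gives $M>0$, and Lemma 2.1(iii) gives the last assertion. Finally, move the example into $\mathcal O$. □

Adding inactive parameters extends the theorem to every $n\ge2$. Thus, in the setting of Section 3, the best constant in (1.3) is $1$ if $\min\{n,d\}=1$ and $2^{1/4}$ otherwise.

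## 5. Moving Obstacles and the Radius of Metric Regularity

We now let the obstacle move in a rapidly oscillating direction. Fix $\chi_0,\chi\in C_c^\infty(B)$ with values in $[0,1]$ such that $\chi_0\ne0$ and $\chi=1$ on $\operatorname{supp}\chi_0$. Fix $\delta$ with $\operatorname{supp}\chi\subset B_{8\delta}$, and take $b$ as in Section 4. In this section the constants $C$ depend only on these choices.

Let $\mu\ge\lambda$, and take the arrays $\Sigma_k$ from (CM). For $z(\xi):=\chi_0(\xi)\sin(\ell\xi_1)$ put $v_k:=z-\Pi_{\Sigma_k}z$. Then $v_k\rightharpoonup v$, where $-\Delta v+\mu v=\mu z$, and

$$\|v_k\|^2=(z,v_k)\to\mu\int z(z-v).$$

As $\ell\to\infty$ we have $z\rightharpoonup0$ in $L^2$, hence $\|v\|\to0$, while $|z|_2^2\to|\chi_0|_2^2/2$. We can therefore fix $\ell$ such that

$$\|v\|\le1,\qquad\lim_k\|v_k\|^2\ge\mu/C. \tag{5.1}$$

Choose $p_k\in C_c^\infty(B\setminus\Sigma_k)$ with $\|p_k-\Pi_{\Sigma_k}z\|\to0$. Then choose new cutoffs $\eta_k\in C_c^\infty(B_\delta)$ with values in $[0,1]$ such that $\eta_k=1$ on $\Sigma_k\cap B_{2\delta}$ and $\operatorname{supp}\eta_k\cap\operatorname{supp}p_k=\emptyset$.

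For $a\ge0$, let $u_k(a,\tau)$ be the solution on $B$ with load $b$ and obstacle $a\eta_k\varphi+\tau z$. Let $w$ be either of its one-sided derivatives in $\tau$. Applying (2.1) to $u_k-\tau z$, which solves a problem with a fixed obstacle, we find

$$\|w\|^2=(z,w),\qquad\text{and so}\quad\|w\|\le\|z\|. \tag{5.2}$$

**LEMMA 5.1.** *There is $R>1$ such that the following hold along sequences with $(a,\tau)\to0$.*

(i) *If $|\tau|>Ra$, then $\limsup\|w\|\le C$, whatever the indices $k$.*

(ii) *If $|\tau|<a/R$ and $k\to\infty$, then $\liminf\|w\|^2\ge\mu/C$, while every weak cluster point of $w$ has norm at most $C$.*

*Proof.* (i) Assume $\tau>0$. The other case follows by replacing $z$ with $-z$. Let $u^0(\tau)$ be the solution for $a=0$. Then $u^0(0)=0$, and $u^0(\tau)/\tau\to p$ in norm with $\|p\|^2=(z,p)$.

The function $u^0(\tau)$ minimizes $\frac12\|u\|^2-\int bu$ over $u\ge\tau z$, and $\int bu^0(\tau)\le0$. Comparison with the admissible function $\tau\chi_0$ gives $\|p\|\le\|\chi_0\|$.

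By (P1) we have $u^0(\tau)\le u_k(a,\tau)\le u^0(\tau)+a\varphi$. Pointwise convexity therefore yields

$$\frac{u^0(\tau)-a\varphi}{\tau}\le w\le\frac{u^0(2\tau)-u^0(\tau)+a\varphi}{\tau}.$$

Hence $\limsup|w-p|_2\le|\varphi|_2/R$. By (5.2),

$$\limsup\|w\|^2\le\|\chi_0\|^2+|\Delta z|_2|\varphi|_2/R.$$

This proves (i) for large $R$.

(ii) Increase $R$ so that $R\ge4/\delta$ and $|\Delta z|\le R\lambda\varphi$. For $|\tau|<a/R$ the function $a\varphi+\tau z$ is a supersolution. Thus $u_k=a\varphi+\tau z$ on $\Sigma_k\cap B_{2\delta}$, and $w=z$ there. It follows that $\chi w-z\in H^1_0(B\setminus\Sigma_k)$. Hence $\|v_k\|\le\|\chi w\|\le C\|w\|$, and (5.1) gives the first assertion.

For the second, put $\sigma_k:=\Pi_{\Sigma_k}\varphi$. The positive part of $\frac a2(\varphi-\sigma_k-2\delta)-u_k$ vanishes on $\Sigma_k$ and outside $B_{2\delta}$. As in the proof of Lemma 4.2(iii), it vanishes identically. Since $\mu\ge\lambda$, estimate (4.2) gives $\sigma_k\le\varphi/2+\delta$ for large $k$. Hence $u_k\ge a\delta/2$ on $B_{8\delta}$.

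On $B_{8\delta}\setminus\operatorname{supp}\eta_k$ the obstacle is at most $a\delta/4$. So $u_k$ is harmonic on this set whenever $|\tau|<a/R$, and the same is true of $w$. In particular $(w,\chi p_k)=0$.

Put $y:=\chi v_k-w$. Since $z-\chi v_k=\chi\Pi_{\Sigma_k}z$, identity (5.2) gives

$$(w,y)=-(w,\chi\Pi_{\Sigma_k}z)\to0.$$

Also $\chi y$ vanishes on $\Sigma_k$, so $(v_k,\chi y)=0$. Consequently

$$\|y\|^2=(y,\chi v_k)-(\chi y,v_k)+o(1)=\int(v_k\nabla y-y\nabla v_k)\cdot\nabla\chi+o(1).$$

Suppose $w\rightharpoonup\bar w$, so that $y\rightharpoonup\bar y:=\chi v-\bar w$. By Rellich's theorem we may pass to the limit in the integral, and we obtain $\|\bar y\|^2\le C\|\bar y\|\|v\|$. By (5.1), $\|\bar w\|\le C$. □

The lemma gives no control in the range $a/R\le|\tau|\le Ra$. We overcome this by using many cells, at most one of which is in that range at almost any parameter value.

**THEOREM 5.2.** *Let $d\ge2$, let $\mathcal O\subset\mathbb R^d$ be nonempty, bounded and open, and let $c\ge1$. There are a fixed load $f\in C_c^\infty(\mathcal O)$ and an obstacle $\psi\in C^\infty(\mathbb R^2\times\mathcal O)$, vanishing outside a fixed compact subset of $\mathcal O$, such that the solution map of* (1.2) *is Lipschitz continuous around $0$ and*

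$$\operatorname{lip}S(0)>c\,\|D^*_MS(0)\|>0,\qquad\|D^*_NS(0)\|=\infty.$$

*Proof.* Choose nonzero functions $0\le\alpha_k\in C_c^\infty((t_k,t_{k-1}))$ with $\|\alpha_k\|_{C^k}(1+\|\eta_k\varphi\|_{C^k})\le2^{-k}$, and let $\alpha:=\sum_k\alpha_k$. Take $J\ge\|z\|^2$ disjoint translates of $B$. In the $i$th one use the load $b$ and the smooth obstacle

$$\tau z+R^{2i}\sum_k\alpha_k(t)\eta_k\varphi.$$

For $x=(t,\tau)$ near $0$ these problems are cells.

Let $P_+$ be the projection onto the cone of nonnegative functions, and let $g:=(-\Delta)^{-1}f$. Then $S(x)=g-(I-P_+)(g-\psi(x))$, and $I-P_+$ is nonexpansive. Thus $S$ is locally Lipschitzian, and $\|\partial_tS\|\le\|\partial_t\psi\|\to0$ as $t\to0$.

Apply Lemma 2.1(i), omitting the null set on which $|\tau|=R^{2i\pm1}\alpha(t)$ for some $i$. At every other point at most one index $i$ satisfies

$$R^{2i-1}\alpha(t)<|\tau|<R^{2i+1}\alpha(t).$$

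Given a sequence tending to $0$, pass to a subsequence along which each cell stays in one of its three ranges. Use (5.2) for the exceptional cell and Lemma 5.1 for the others. This gives $M^2\le CJ+\|z\|^2\le CJ$.

At points $(t,0)\to0$ with $\alpha(t)>0$, Lemma 5.1(ii) applies to all cells. Hence $L^2\ge J\mu/C$. The constants do not depend on $\mu$, so $L>cM$ for large $\mu$.

Finally, $S(0)=0$ and $S(0,\tau)\ge\tau z$ in each cell. So $S$ has a nonzero directional derivative at $0$, and $M>0$. Lemma 2.1(iii) completes the proof. □

We finish with the radius theorem. Consider $F:=S^{-1}\colon V\rightrightarrows\mathbb R^n$ around $(S(\bar x),\bar x)$. Its exact regularity bound is $\operatorname{reg}F=L$. Its *radius of metric regularity* $\operatorname{rad}F$ is the infimum of $\|A\|$ over the bounded linear operators $A\colon V\to\mathbb R^n$ for which $F+A$ is not metrically regular around the corresponding point. The mapping $F$ satisfies all the hypotheses of [13, Theorem 3.4] except possibly the coderivative normality of its inverse. Under that hypothesis the theorem gives $\operatorname{rad}F=1/\operatorname{reg}F$.

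**COROLLARY 5.3.** *In the setting of Theorem 3.1, if $\operatorname{reg}F>0$, then*

$$1\le\operatorname{rad}F\cdot\operatorname{reg}F\le2^{1/4}.$$

*The product equals $1$ if $n=1$ or $d=1$. For $n,d\ge2$ the upper bound is best possible, already for the zero obstacle and affine loads with smooth coefficients. For $n,d\ge2$ and smoothly moving obstacles the product takes arbitrarily large finite values.*

*Proof.* We use the criterion in [13, Theorem 3.3(c)] and the sum rule [13, (3.6)], neither of which needs normality. They show that $F+A$ fails to be metrically regular exactly when

$$x^*\in D^*_MS(\bar x)(-A^*x^*)\quad\text{for some }x^*\ne0.$$

This inclusion forces $\|A\|\ge1/M$. Conversely, for $0\ne x^*\in D^*_MS(\bar x)(y)$ there is a rank-one operator $A$ with $A^*x^*=-y$ and $\|A\|=\|y\|/|x^*|$. Hence $\operatorname{rad}F=1/M$, and the product equals $L/M$. Now apply Theorem 3.1, Proposition 3.2, and Theorems 4.3 and 5.2. □
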